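\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Posterior contraction for intensities that may vanish]{Local posterior contraction for Poisson intensities that may vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive pointwise posterior contraction rates for Gaussian priors on a Poisson intensity that is allowed to vanish. In dimensions one and two, and for every order of smoothness, a Gaussian prior conditioned to be non-negative attains the minimax rate in the supremum norm, and is automatically more accurate where the intensity is low. Except at very low smoothness, the link functions $x_+$ and $|x|$ give the same rate in $L_1.$
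\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

A Poisson point process on $\X=[0,1]^d$ with intensity function $\lambda\geq0$ is a random counting measure that gives independent counts to disjoint Borel sets, the count of a set $A$ being Poisson with mean $\int_A\lambda.$ We observe independent copies $X^{(n)}=(X_1,\ldots,X_n)$ of such a process and wish to recover the true intensity $\lambda_0.$ With $N=X_1+\cdots+X_n,$ the likelihood is proportional to
\[
L_\lambda=\exp\left(\int_\X\log\lambda\,\dd N-n\int_\X\lambda\right),
\]
and a prior $\Pi$ yields the posterior $\Pi(\dd\lambda|X^{(n)})\propto L_\lambda\Pi(\dd\lambda).$ In applications $\lambda_0$ is often zero, or nearly so, on a part of $\X.$

\cite{gs13} argue for the Bayesian approach by pointing to defects of kernel estimators. These are biased at the boundary, and they cannot exploit more than two derivatives while staying non-negative. Their theorem concerns priors $g(W),$ where $W$ is a Gaussian process and $g\geq\kappa>0$ is a Lipschitz link, possibly a non-smooth one such as $\kappa+|x|.$ It gives contraction in the Hellinger distance when $\lambda_0\geq\kappa.$ They regard this lower bound as artificial, propose to enforce it by adding simulated points to the data, and suggest that in practice $\kappa$ may be ignored. However, the Hellinger distance does not see the boundary, and non-negativity only becomes a constraint when $\lambda_0$ approaches zero. So the theorem leaves open whether a Gaussian prior has the two advantages for which it was proposed.

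Later rate results for Gaussian priors also assume a positive intensity, see \cite{kvz15} and \cite{dfg26}, and the device of adding points is still in use, see Remark 2.5 in \cite{dg25}. The general theorems of \cite{drrs17} and \cite{gkr23} permit zeros, but they rest on the prior mass of Kullback-Leibler neighbourhoods, and this is where the difficulty lies. Near a zero of $\lambda_0,$ a uniform error $\delta$ costs a divergence of order $\delta$ rather than $\delta^2.$ For non-negative $\beta$-H\"older intensities the usual argument therefore gives the rate $n^{-\beta/(2\beta+2d)}$ instead of $n^{-\beta/(2\beta+d)}.$

We show that the posterior does much better than that argument suggests. Let the prior be a fixed Gaussian series of regularity $\beta,$ conditioned to be non-negative. We prove that with posterior probability tending to one,
\begin{equation}
\label{informal}
|\lambda(x)-\lambda_0(x)|\lesssim\left(\frac{\lambda_0(x)\log n}{n}\right)^{\beta/(2\beta+d)}+\rho_n\qquad\text{for all }x\in\X,
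\end{equation}
with an explicit remainder $\rho_n.$ Suppose that $\lambda_0$ is the restriction to $\X$ of an arbitrary non-negative $\beta$-H\"older function on $\rr^d.$ If $\beta\leq2,$ then $\rho_n=(\log n/n)^{\beta/(\beta+d)}$ in every dimension, and \eqref{informal} is sharp at every level of the intensity down to $\rho_n.$ If $d\leq2,$ then for every $\beta>0$ the bound gives the exact minimax rate $(\log n/n)^{\beta/(2\beta+d)}$ in the supremum norm, boundary included. For $\beta\geq d/3$ we obtain in these cases the same rate in $L_1$ for the priors $W_+$ and $|W|.$ The last of these is the non-smooth link of \cite{gs13} with $\kappa=0.$ Their Riemann-Liouville process is covered as well when $\beta$ is a half-integer, at the price of a factor $\sqrt{\log n}.$

Rates that depend on the level of the unknown function are known for specially designed estimators. See \cite{pr16} for densities with $\beta\leq2,$ and \cite{rsh16} for related white noise models and functions with flat zeros. In \eqref{informal} the prior has no local tuning parameter. Our Gaussian series was used by \cite{gn11} to obtain supremum norm rates in the conjugate white noise model. Non-conjugate supremum norm results include \cite{c14} and \cite{n22}, who treat densities that are bounded away from zero and have a minimal smoothness. Pointwise rates for P\'olya tree priors on intensities are given in \cite{gkr23}. Gaussian intensities constrained to be non-negative were proposed, from a computational viewpoint, by \cite{ljd19}.

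The proofs show that a posterior draw almost minimises the penalised negative log-likelihood under local perturbations. We then localise by a Caccioppoli inequality, an idea taken from the regularity theory of variational integrals, see \cite{gg82}. Two other borrowed ingredients are the concentration of log-concave perturbations of a Gaussian measure, going back to \cite{bl76}, and bracketing of likelihood ratios as in \cite{ws95}.

Section \ref{results} introduces the priors and contains the two main theorems. In Section \ref{examples} we work out the rates in concrete cases and treat a second family of Gaussian processes. The lemmas are proved in Appendix \ref{appendix}.

\section{Main results}
\label{results}

We first describe the true intensities. Let $|\cdot|$ be the maximum norm on $\rr^d.$ For $0<\gamma\leq\beta$ and $L\geq2,$ let $\mathcal{H}$ consist of the functions $\lambda_0\geq0$ on $\X$ that have $\beta$-H\"older norm at most $L$ and satisfy
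\begin{equation}
\label{flat}
\lambda_0(y)\leq L\left(\lambda_0(x)+|x-y|^\gamma\right),\quad x,y\in\X.
\end{equation}
Up to the value of $L,$ condition \eqref{flat} is automatic for $\gamma=\min(\beta,1),$ and also for $\gamma=\min(\beta,2)$ when $\lambda_0$ has a non-negative H\"older extension to $\rr^d;$ see Example \ref{ex1}.

Put $s=\beta+d/2,$ $\ell=\log n$ and $\zeta=\ell/n.$ The bandwidth that suits an intensity of size $\Lambda$ is $h(\Lambda)=(\Lambda\zeta)^{1/(2s)}.$ We will use the sequences
\[
\eps_n=\zeta^{\frac{\beta}{2\beta+d}},\quad\delta_n=\zeta^{\frac{\beta}{\beta+d}},\quad\Lambda_n=\zeta^{\frac{\gamma}{2\beta+d-\gamma}},\quad\rho_n=\sqrt{\Lambda_n\delta_n},\quad h_n=h(\delta_n).
\]
They satisfy $h_n^\beta=\delta_n\leq\Lambda_n$ and $n\delta_nh_n^d=\ell,$ while
\begin{equation}
\label{hid}
h(\Lambda)^\beta=\Lambda(\delta_n/\Lambda)^{1-\beta/(2s)},\qquad h(\Lambda)^\gamma=\Lambda(\Lambda_n/\Lambda)^{1-\gamma/(2s)}.
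\end{equation}
Comparing exponents shows that $\rho_n=\delta_n$ if $\gamma=\beta,$ and that $\rho_n\leq\eps_n$ if
\begin{equation}
\label{dim}
1/\gamma\leq1/\beta+1/d.
\end{equation}

Next we define the priors. Take the tensor product wavelets on $\X$ of \cite{cdv93}, with $S\geq2s+2$ continuous derivatives and $S$ vanishing moments; see Section 4.3 in \cite{gn16}. Write $\psi_{jk},$ $j\geq j_0\geq1,$ for the resulting orthonormal basis, where the coarsest scaling functions are included in level $j_0.$ Let $Q_j$ be the projection on level $j.$ For $J>j_0,$ the projection $P_J=\sum_{j<J}Q_j$ has range spanned by the scaling functions $\varphi_{Jk}.$ The functions of level $j$ have boundedly overlapping supports of diameter $O(2^{-j}),$ and their derivatives of order $a\leq S$ are $O(2^{j(a+d/2)}).$ For $\lambda_0\in\mathcal{H}$ we have $\langle\lambda_0,\psi_{jk}\rangle=O(2^{-js}).$ With independent standard normal $Z_{jk},$ set
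\begin{equation}
\label{W}
W=\sum_{j\geq j_0}c_j^{-1/2}\sum_kZ_{jk}\psi_{jk},\qquad c_j=j2^{2js}.
\end{equation}
This process has continuous paths, and its reproducing kernel Hilbert space $\hh$ has norm $\|f\|_\hh^2=\sum_jc_j\|Q_jf\|_2^2.$ We consider three priors:
\[
\Pi_{\rm c}=\text{law of }W\text{ given }W\geq0,\qquad\Pi_+=\text{law of }W_+,\qquad\Pi_{\rm abs}=\text{law of }|W|.
\]
A realisation of $W$ is denoted by $w,$ and $\lambda=g(w)$ is the corresponding intensity $w,$ $w_+$ or $|w|.$

Throughout, $n$ is large. The constants $c,C$ and those implied by $\lesssim$ depend only on $\beta,\gamma,L,d$ and the Gaussian process. We say that a property holds for \emph{typical} $w$ if the posterior probability that it fails has $\pp_{\lambda_0}^{(n)}$-expectation tending to zero, uniformly in $\lambda_0\in\mathcal{H}.$

We need a few facts on polynomial approximation. Let $K\subset\X$ be a dyadic cube of side $r,$ and let $|F|_{H^s(K)}$ be the Sobolev seminorm of order $s.$ There is a polynomial $\pi$ of degree less than $s$ with
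\begin{equation}
\label{poly}
\sup_K|F-\pi|\lesssim r^\beta|F|_{H^s(K)},
\end{equation}
see \cite{bs67}. For disjoint cubes, $\sum_K|F|_{H^s(K)}^2\leq|F|_{H^s(\X)}^2\lesssim\sum_j2^{2js}\|Q_jF\|_2^2.$ By equivalence of norms, $\pi$ has Lipschitz constant $O(r^{-1}\sup_K|\pi|)$ on $K,$ so that
\begin{equation}
\label{sub}
|\pi|\geq\tfrac12\sup_K|\pi|\ \text{ on a dyadic subcube of $K$ of side at least }cr.
\end{equation}
In particular, for $r\leq1,$
\begin{equation}
\label{sob}
\|F\|_\infty\lesssim r^\beta\|F\|_{(r)},\qquad\text{where }\|F\|_{(r)}^2=|F|_{H^s(\X)}^2+r^{-2s}\|F\|_2^2.
\end{equation}

We also use the following form of Theorem 2.1 in \cite{vv08}. The description of the set $\mathcal{S}$ is taken from its proof.

\begin{thm}[\cite{vv08}]
\label{vv}
Let $W$ be a centred Gaussian element of $C(\X),$ and let $\eps>0,$ $E\geq1$ and $w_0\in C(\X)$ satisfy
\[
\inf\{\|f\|_\hh^2:\|f-w_0\|_\infty<\eps\}-\log\pp(\|W\|_\infty<\eps)\leq E.
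\]
Then $\pp(\|W-w_0\|_\infty<2\eps)\geq e^{-E}.$ For every $A>1$ there is a set $\mathcal{S}$ with $\pp(W\notin\mathcal{S})\leq e^{-AE}$ that can be covered by $e^{6AE}$ uniform balls of radius $3\eps.$ Its elements are sums $w_1+w_2$ with $\|w_1\|_\hh^2\lesssim AE$ and $\|w_2\|_\infty\leq\eps.$
\end{thm}

The first lemma records what the prior mass argument yields. It serves as a crude starting point.

\begin{lemma}
\label{global}
Under each of the three priors, a typical $w$ satisfies $\int(\sqrt\lambda-\sqrt{\lambda_0})^2\lesssim\delta_n$ and can be written as $w_1+w_2,$ with $\|w_1\|_\hh^2\lesssim n\delta_n$ and $\|w_2\|_\infty\lesssim\delta_n.$ In particular, $\|w\|_\infty\lesssim\sqrt n.$
\end{lemma}

The second lemma is the key step. A \emph{window} is given by a radius $R=2^{-i}\in[h_n,n^{-1/(5s)}]$ and a centre $x\in R\mathbb{Z}^d\cap\X.$ Let $B^\circ\subset B\subset B^*$ be the closed balls in $\X$ around $x$ with radii $R,$ $2R$ and $C_0R.$ The integer $C_0$ is so large that any wavelet or scaling function of level at least $i$ whose support meets $B$ is supported in $B^*.$ The influence of the surroundings on the window is measured by
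\[
D=R^{-2s}\int_{B^*}(\lambda-\lambda_0)^2,\qquad T=\sum_{j<i}2^{2js}\sup_B|Q_jw|.
\]

\begin{lemma}
\label{local}
There is a constant $A_0$ such that for typical $w$ the following holds, simultaneously for all windows and all $\Lambda\geq\delta_n$ with $h=h(\Lambda)\leq R/2.$
\begin{enumerate}[(i)]
\item Take any of the three priors. Suppose that $\Lambda\geq A_0\delta_n,$ and that on $B^*$ we have $\Lambda/(4L)\leq\lambda_0\leq4L\Lambda$ and $|\lambda-\lambda_0|\leq\lambda_0/2.$ Then
\[
h^{-2\beta}\sup_{B^\circ}(\lambda-\lambda_0)^2+h^{-2s}\int_{B^\circ}(\lambda-\lambda_0)^2\lesssim(R/h)^d+D+R^dh^{2s}T^2.
\]
\item Take the prior $\Pi_{\rm c}.$ Suppose that $|x_0-x|\leq R/2,$ that $|\lambda(x_0)-\lambda_0(x_0)|\leq\Lambda,$ and that $\lambda_0\leq4L\Lambda$ within distance $h$ of $x_0.$ Then
\[
h^{-2\beta}(\lambda(x_0)-\lambda_0(x_0))^2\lesssim(R/h_n)^d+D+R^{d+2s}T^2.
\]
\end{enumerate}
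\end{lemma}

We can now prove \eqref{informal}.

\begin{thm}
\label{main}
Let $d\geq1$ and $0<\gamma\leq\beta$ be arbitrary. There is a constant $M$ such that, uniformly in $\lambda_0\in\mathcal{H},$
\[
\ex_{\lambda_0}\Pi_{\rm c}\left(\lambda:\sup_{x\in\X}\frac{|\lambda(x)-\lambda_0(x)|}{(\lambda_0(x)\log n/n)^{\beta/(2\beta+d)}+\rho_n}>M\,\Big|\,X^{(n)}\right)\rightarrow0.
\]
In particular, under \eqref{dim} the posterior contracts in the supremum norm at the rate $\eps_n=(\log n/n)^{\beta/(2\beta+d)}.$
\end{thm}

\begin{proof}
We apply Lemma \ref{local} at the point where the suitably normalised error is largest. Let $w$ be typical and put $e=w-\lambda_0.$ Define $\overline\Lambda$ by $h(\overline\Lambda)^\beta=\rho_n.$ Since $\beta/(2s)<1/2,$ formula \eqref{hid} gives $h(\Lambda_n)^\beta\leq\rho_n,$ and so $\overline\Lambda\geq\Lambda_n\geq\delta_n.$ For $k\geq1$ set
\[
a_k(y)=\lambda_0(y)+k^2\overline\Lambda,\qquad b_k(y)=k\,h(a_k(y))^\beta.
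\]
By \eqref{hid}, $b_k\leq a_k.$ Let $k\geq1$ be the smallest real number for which $|e|\leq b_k$ on $\X.$ It suffices to show that $k\lesssim1.$

If $k>1,$ there is a point $x_0$ with $t:=|e(x_0)|=b_k(x_0).$ Put
\[
\Lambda=\lambda_0(x_0)+t+\Lambda_n,\qquad h=h(\Lambda),\qquad\tau=t^2/h^{2\beta}.
\]
Then $\Lambda\leq2a_k(x_0),$ and hence
\begin{equation}
\label{klow}
\tau\gtrsim k^2,\qquad t\geq k\rho_n.
\end{equation}
As $h^\gamma\leq\Lambda$ by \eqref{hid}, condition \eqref{flat} gives $a_k(y)\lesssim a_k(x_0)(1+|y-x_0|/h)^\gamma.$ Therefore
\begin{equation}
\label{growth}
|e(y)|\lesssim t\,(1+|y-x_0|/h)^{\beta/2},\quad y\in\X.
\end{equation}

Let $\Gamma\geq2$ be a constant to be fixed below, and choose a window with $\Gamma h\leq R<2\Gamma h$ and $|x-x_0|\leq R/2.$ This is possible, because $\delta_n\leq\Lambda\lesssim\sqrt n$ by Lemma \ref{global}. For $j<i,$ inequality \eqref{growth} gives $\sup_B|Q_jw|\lesssim2^{-j\beta}+t(2^{-j}/h)^{\beta/2},$ so that $T\lesssim R^{-2s}(R^\beta+t\Gamma^{\beta/2}).$ It also gives $\sup_{B^*}|e|\lesssim t\Gamma^{\beta/2}.$ Consequently, with a constant not depending on $\Gamma,$
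\begin{equation}
\label{small}
D+R^{d+2s}T^2\lesssim1+\tau\Gamma^{-\beta}.
\end{equation}

Let $A$ be a sufficiently large constant depending on $\Gamma,$ and suppose first that $\lambda_0(x_0)\geq A(t+\Lambda_n).$ Then $\Lambda\leq2\lambda_0(x_0),$ and both $\sup_{B^*}|e|$ and, by \eqref{hid}, $R^\gamma$ are as small relative to $\Lambda$ as we please. Applying \eqref{flat} in both directions verifies the hypotheses of Lemma \ref{local}(i). Together with \eqref{small} it gives
\[
\tau\leq C\left(\Gamma^d+\tau\Gamma^{-\beta}\right).
\]
Suppose next that $\lambda_0(x_0)<A(t+\Lambda_n).$ Within distance $h$ of $x_0$ we have $\lambda_0\leq2L\Lambda,$ and Lemma \ref{local}(ii) gives
\[
\tau\leq C\left((\Gamma h/h_n)^d+\tau\Gamma^{-\beta}\right).
\]
In both displays $C$ is independent of $\Gamma$ and $A.$ Fix $\Gamma$ with $C\Gamma^{-\beta}\leq1/2,$ and then fix $A.$ In the first case we get $\tau\lesssim1.$ In the second we get
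\[
t^2\lesssim h^{2s}h_n^{-d}=\Lambda\delta_n\lesssim(t+\Lambda_n)\delta_n,
\]
whence $t\lesssim\rho_n.$ Either way \eqref{klow} shows that $k\lesssim1.$
\end{proof}

With a link function the intensity no longer determines $w.$ For $x_+$ the path can be very negative where $\lambda_0$ vanishes, and for $|x|$ it can change sign. We therefore work with the $L_1$-distance.

\begin{thm}
\label{links}
Assume \eqref{dim} and $\beta\geq d/3,$ and let $\Pi$ be $\Pi_+$ or $\Pi_{\rm abs}.$ There is a constant $M$ such that, uniformly in $\lambda_0\in\mathcal{H},$
\[
\ex_{\lambda_0}\Pi\left(\lambda:\|\lambda-\lambda_0\|_1>M(\log n/n)^{\beta/(2\beta+d)}\,\big|\,X^{(n)}\right)\rightarrow0.
\]
\end{thm}

\begin{proof}
Let $w$ be typical and put $\vartheta=\eps_n^2/\delta_n.$ Then $\vartheta\geq\Lambda_n$ by \eqref{dim}, and $\delta_n=\vartheta^{1+2\beta/d}.$ For any Borel set $U,$ Lemma \ref{global} and the Cauchy-Schwarz inequality give $\int_U|\lambda-\lambda_0|\lesssim\delta_n+(\delta_n\int_U\lambda_0)^{1/2}.$ Thus
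\begin{equation}
\label{neglect}
\int_U\lambda_0\lesssim\vartheta\quad\text{implies}\quad\int_U|\lambda-\lambda_0|\lesssim\eps_n.
\end{equation}
This disposes of the set $\{\lambda_0<A\vartheta\},$ where $A$ is a large constant.

Since $\beta\geq d/3,$ we can fix $\alpha$ with $1/(2s)<\alpha<\min\{1/(2\beta),2\beta/d^2\}.$ For each level $\Lambda=2^lA\vartheta\leq L,$ $l\geq0,$ put $h=h(\Lambda)$ and take a dyadic $R$ within a factor two of $h(\Lambda/\vartheta)^\alpha.$ Then $2h\leq R\lesssim\zeta^{1/(4s)}.$ Consider the windows of radius $R$ for which $B^\circ$ meets $\{\Lambda\leq\lambda_0<2\Lambda\}.$ Because $h(\vartheta)^\gamma\leq\vartheta,$ we have $R^\gamma\lesssim\vartheta(\Lambda/\vartheta)^{\gamma\alpha+\gamma/(2s)},$ where the exponent is less than one. For large $A,$ condition \eqref{flat} thus gives $\Lambda/(4L)\leq\lambda_0\leq4L\Lambda$ on $B^*.$ Call the window good if $|\lambda-\lambda_0|\leq\lambda_0/2$ on $B^*,$ and bad otherwise.

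We first sum over the good windows of one level. They have bounded overlap, so Lemma \ref{global} gives $\sum D\lesssim R^{-2s}\Lambda\delta_n.$ For $j<i$ it also gives $c_j\|Q_jw\|_2^2\lesssim n\delta_n+c_j\delta_n^2\lesssim n\delta_n.$ Moreover $\sum R^d\sup_B|Q_jw|^2\lesssim\|Q_jw\|_2^2,$ since the support of $\psi_{jk}$ meets $O((2^jR)^{-d})$ windows. By Minkowski's inequality, $\sum R^dT^2\lesssim R^{-2s}\delta_n/\zeta.$ Lemma \ref{local}(i) now yields
\[
\sum\int_{B^\circ}(\lambda-\lambda_0)^2\lesssim h^{2\beta}+(h/R)^{2s}\Lambda\delta_n\lesssim\eps_n^2\left(\Lambda^{\beta/s}+(\vartheta/\Lambda)^{2s\alpha-1}\right).
\]
The sum over the levels is $O(\eps_n^2).$ Hence the good windows contribute $O(\eps_n)$ to the $L_1$-distance.

Next we count the bad windows. In such a window there is $y\in B^*$ with $|\lambda(y)-\lambda_0(y)|\geq\Lambda/(8L).$ Let $K\subset B^*$ be a dyadic cube with side in $(h/2,h]$ that contains $y.$ We claim that
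\begin{equation}
\label{bad}
\int_K(\sqrt\lambda-\sqrt{\lambda_0})^2+\zeta|w_1|_{H^s(K)}^2\gtrsim\Lambda h^d.
\end{equation}
Indeed, suppose that the second term is at most a small multiple of $\Lambda h^d=\zeta\Lambda^2h^{-2\beta}.$ For large $A$ both $\delta_n/\Lambda$ and $h^\beta/\Lambda$ are small. By \eqref{poly} and Taylor's theorem, $w$ and $\lambda_0$ are then within a small multiple of $\Lambda$ of polynomials $\pi$ and $\pi_0$ on $K.$ If $\sup_K|\pi|\geq20L\Lambda,$ then on the subcube from \eqref{sub} either $\lambda=0$ or $\lambda\geq9L\Lambda.$ Otherwise $g(\pi)-\pi_0$ has Lipschitz constant $O(\Lambda/h),$ and so $|\lambda-\lambda_0|\gtrsim\Lambda$ at the points of $K$ within distance $ch$ of $y.$ In both cases the first term in \eqref{bad} is at least of order $\Lambda h^d.$

By \eqref{bad} and Lemma \ref{global}, there are $O(\ell\delta_n/(\Lambda h^d))$ bad windows at level $\Lambda,$ and the integral of $\lambda_0$ over them is $O(\ell\delta_n(R/h)^d).$ The sum over the levels is at most of order
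\[
\ell\delta_n\vartheta^{-\alpha d}=\vartheta\cdot\ell\vartheta^{2\beta/d-\alpha d}=o(\vartheta).
\]
Another application of \eqref{neglect} finishes the proof.
\end{proof}

\begin{rem}
The first term of \eqref{informal} is sharp, logarithm included, at every level $\Lambda\in[\delta_n,1].$ Put $h=h(\Lambda),$ and add to the constant intensity $\Lambda$ a smooth bump of width $h$ and height $ch^\beta,$ at one of order $h^{-d}$ disjoint locations. For small $c$ these intensities lie in $\mathcal{H},$ since $h^\beta\leq\Lambda.$ The Kullback-Leibler divergence of the law of the data from its law under $\Lambda$ is $O(c^2nh^{2s}/\Lambda)=O(c^2\ell),$ whereas $\log h^{-d}\gtrsim\ell.$ By Fano's inequality no estimator has uniform error $o(h^\beta)$ on this family. \qed
\end{rem}

\begin{rem}
The theorems have the following limitations. The prior depends on $\beta,$ and adaptation to $\beta$ is not addressed. The rate in Theorem \ref{links} exceeds the $L_1$-minimax rate by a logarithmic factor. Finally, for $d\geq3,$ large $\beta$ and $\gamma=2,$ the term $\rho_n$ is larger than $\eps_n.$ We do not know whether this last loss comes from the posterior or from the proof. \qed
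\end{rem}

\section{Examples}
\label{examples}

We begin with the rates for the series \eqref{W}.

\begin{exam}
\label{ex1}
Every non-negative $\beta$-H\"older function on $\X$ satisfies \eqref{flat} with $\gamma=\min(\beta,1).$ For $d=1$ this already implies \eqref{dim}. So on an interval the posterior from $\Pi_{\rm c}$ is minimax in the supremum norm over the whole non-negative part of a H\"older ball, for every $\beta>0.$

Now let $\lambda_0$ extend to a non-negative $\beta$-H\"older function on $\rr^d,$ as is natural when $\X$ is a part of a larger region. With $\gamma=\min(\beta,2),$ the bound on second differences gives
\[
\lambda_0(y)\leq\lambda_0(y)+\lambda_0(2x-y)\leq2\lambda_0(x)+C|x-y|^\gamma.
\]
For $\beta\leq2$ we get $\rho_n=\delta_n$ in every dimension. At the zeros of $\lambda_0$ the error is then $O((\log n/n)^{\beta/(\beta+d)}),$ which is smaller than $n^{-1/2}$ if $\beta>d.$ For $\beta>2,$ condition \eqref{dim} reads $1/\beta+1/d\geq1/2.$ It holds for all $\beta$ if $d\leq2,$ and for $\beta\leq6$ if $d=3.$

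Lastly, $\gamma=\beta$ is admissible for all $\beta$ and $d$ if $\lambda_0$ satisfies the flatness condition $|D^a\lambda_0|\leq C\lambda_0^{1-|a|/\beta},$ $|a|<\beta,$ of \cite{rsh16}. This follows from Taylor's formula and Young's inequality. It includes the intensities bounded away from zero. \qed
\end{exam}

The results are not tied to a wavelet construction of the prior.

\begin{exam}
\label{ex2}
Let $s=\beta+d/2$ be an integer. Let $V$ be the centred Gaussian process whose reproducing kernel Hilbert space is $H^s(\X),$ with squared norm
\[
\sum_{|a|\leq s}b_a\int_\X(D^af)^2,\qquad\text{or, if }d=1,\qquad b_s\int_0^1(f^{(s)})^2+\sum_{a<s}b_af^{(a)}(0)^2,
\]
where all $b_a>0.$ The first is a Markov field of Whittle-Mat\'ern type. The second is an integrated Brownian motion plus an independent Gaussian polynomial, that is, the Riemann-Liouville process in Example 1 of \cite{gs13} with Hurst parameter $s-1/2.$ Theorems \ref{main} and \ref{links} hold with $V$ in place of $W,$ after multiplying the rates by $\sqrt{\log n}.$ The proof is at the end of Appendix \ref{appendix}. In particular, for $d=1$ the prior $|V|$ attains the rate $n^{-\beta/(2\beta+1)}$ in $L_1,$ up to a logarithmic factor, at every non-negative $\beta$-H\"older intensity. \qed
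\end{exam}

\appendix
\section{}
\label{appendix}

\begin{proof}[Proof of Lemma \ref{global}]
Take $2^{-J}\in(h_n/2,h_n],$ $\eps=C\delta_n$ and $w_0=\lambda_0+2\eps.$ For large $C$ we have $\|w_0-P_Jw_0\|_\infty<\eps$ and $\|P_Jw_0\|_\hh^2\lesssim\ell h_n^{-d}=n\delta_n.$ Consider the event that $|Z_{jk}|\leq\delta_n$ for $j<J$ and $|Z_{jk}|\leq2\sqrt{dj}$ for $j\geq J.$ It implies $\|W\|_\infty<\eps,$ and minus the logarithm of its probability is $O(\ell h_n^{-d}).$ So Theorem \ref{vv} applies, with $E$ a multiple of $n\delta_n.$

Put $\mathcal{L}(\lambda)=L_\lambda/L_{\lambda_0}.$ The posterior of $w$ has density proportional to $\mathcal{L}(\lambda)$ relative to the law of $W,$ restricted to $\{w\geq0\}$ in the case of $\Pi_{\rm c}.$ If $\|w-w_0\|_\infty<2\eps,$ then $\lambda_0\leq w\leq\lambda_0+4\eps$ and $\mathcal{L}(\lambda)\geq e^{-4n\eps}.$ The normalising constant is therefore at least $e^{-E-4n\eps}.$ Furthermore,
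\[
\ex_{\lambda_0}\mathcal{L}(\lambda)\leq1,\qquad\ex_{\lambda_0}\mathcal{L}(\lambda)^{1/2}=\exp\left(-\frac n2\int(\sqrt\lambda-\sqrt{\lambda_0})^2\right).
\]
By the first relation, a typical $w$ lies in $\mathcal{S}$ if $A$ is large. The cover of $\mathcal{S}$ provides $e^{6AE}$ functions $\overline\lambda$ such that each $w\in\mathcal{S}$ has $\lambda\leq\overline\lambda\leq\lambda+6\eps$ for one of them. Then $\mathcal{L}(\lambda)\leq e^{6n\eps}\mathcal{L}(\overline\lambda).$ Apply the second relation and Markov's inequality to every $\overline\lambda.$ With probability tending to one, we obtain for all $w\in\mathcal{S}$ that
\[
\log\mathcal{L}(\lambda)\leq-\frac n2\int(\sqrt\lambda-\sqrt{\lambda_0})^2+Cn\delta_n.
\]
Comparison with the normalising constant proves the lemma.
\end{proof}

For the proof of Lemma \ref{local} we attach a cut-off function to each window. Fix a smooth $\eta_1:\rr^d\to[0,1]$ that equals one near $[-1,1]^d$ and has compact support in $(-2,2)^d.$ Put
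\[
\eta(y)=\eta_1((y-x)/R),\qquad p=\lceil2s\rceil+1,\qquad\omega=\eta^p.
\]
The next lemma is the Caccioppoli inequality. It uses nothing about the likelihood except its log-concavity.

\begin{lemma}
\label{energy}
Let $\Phi:C(\X)\to(-\infty,\infty]$ be convex and measurable, and let $\nu$ be a probability measure with a square integrable density, proportional to $e^{-\Phi},$ relative to the law of $W.$ Outside a set of $\nu$-measure at most $1/n,$ every $w$ with $\|w\|_\infty\leq n$ has the following property. For every window and every $r=2^{-J}\in[h_n/2,R]$ there is $u\in\hh$ with $0\leq w-\lambda_0-u\lesssim r^\beta,$ such that $F=\omega u$ satisfies
\[
\frac{\Phi(w)-\Phi(w-\theta F)}{\ell}+c\|F\|_{(R)}^2\leq C\left\{\left(\frac Rr\right)^d+R^{-2s}\int_{B^*}(w-\lambda_0)^2+T\|F\|_1\right\}.
\]
The constants $\theta\in(0,1),$ $c$ and $C$ do not depend on $\Phi.$
\end{lemma}

\begin{proof}
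\emph{Step 1: one perturbation.} For $f\in\hh,$ let $\langle w,f\rangle_\hh$ be the usual measurable linear extension of the inner product. As the density of $\nu$ is square integrable, its mean $m$ belongs to $\hh.$ By the Cameron-Martin formula,
\[
\int e^{a\langle w,f\rangle_\hh}\dd\nu(w)=e^{a^2\|f\|_\hh^2/2}\,\frac{\ex e^{-\Phi(W+af)}}{\ex e^{-\Phi(W)}}.
\]
Gaussian measures are log-concave, so by Pr\'ekopa's theorem the last factor is a log-concave function of $a;$ see \cite{b74} and \cite{bl76}. Its logarithm lies below the tangent at $a=0,$ which has slope $\langle m,f\rangle_\hh.$ Hence
\begin{equation}
\label{subg}
\nu\left(\langle w-m,f\rangle_\hh>\sqrt{2t}\,\|f\|_\hh\right)\leq e^{-t},\quad t>0.
\end{equation}
The Cameron-Martin formula also shows that the $\nu$-integral of
\[
\exp\left\{\Phi(w)-\Phi(w-f)+\langle w,f\rangle_\hh-\|f\|_\hh^2/2\right\}
\]
is at most one. By Markov's inequality and \eqref{subg} for $-f,$ with $\nu$-probability at least $1-2e^{-t},$
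\begin{equation}
\label{shift}
\Phi(w)-\Phi(w-f)+\langle m,f\rangle_\hh\leq\|f\|_\hh^2+2t.
\end{equation}

\emph{Step 2: choice of $u.$} By \eqref{subg} and a union bound, outside a set of measure $1/(2n),$
\begin{equation}
\label{coef}
|\langle w-m,\psi_{jk}\rangle|\lesssim\sqrt{(j+\ell)/c_j}\quad\text{for all }j,k.
\end{equation}
Both $i$ and $J$ are of order $\ell,$ so for $j\geq i$ the right-hand side is $O(2^{-js}).$ Let $u_J$ be obtained from $P_J(w-\lambda_0)$ by rounding its coefficients in the basis $\varphi_{Jk}$ to multiples of $r^s,$ and set
\[
u=u_J+(I-P_J)m-C_1r^\beta.
\]
The rounding error and $(I-P_J)(w-m-\lambda_0)$ are uniformly $O(r^\beta).$ So $0\leq w-\lambda_0-u\lesssim r^\beta$ for a suitable constant $C_1.$

The function $F=\omega u$ depends on $w$ only through $O((R/r)^d)$ rounded coefficients, each of which takes at most $n^C$ values. It belongs to $\hh$ by Step 3. There are at most $n^C$ choices of the window and of $r.$ A union bound therefore shows that, outside a further set of measure $1/(2n),$ inequality \eqref{shift} holds for all the functions $f=\theta F,$ with $\theta=1/16$ and $t=C\ell(R/r)^d.$ It remains to bound $\langle m,F\rangle_\hh$ from below. We write
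\[
\Xi=\ell(R/r)^d+\ell R^{-2s}\int_{B^*}(w-\lambda_0)^2
\]
and note that $c_i\int_{B^*}u^2\lesssim\Xi.$

\emph{Step 3: multiplication by $\omega$ is almost diagonal.} Let $(e_\iota)$ list those $\varphi_{ik}$ and $\psi_{jk},$ $j\geq i,$ whose supports meet $B.$ Let $j_\iota$ be the level of $e_\iota,$ let $\eta_\iota$ be the value of $\eta$ at some point of its support, and put
\[
z_\iota=c_{j_\iota}^{1/2}\langle u,e_\iota\rangle,\quad y_\iota=c_{j_\iota}^{1/2}\langle F,e_\iota\rangle,\quad\sigma_\iota=2^{i-j_\iota},\quad o_\iota=\sigma_\iota(\eta_\iota+\sigma_\iota)^{p-1}.
\]
On the support of $e_\iota$ we have $\eta\lesssim\eta_\iota+\sigma_\iota.$ Hence the derivatives of $\omega-\eta_\iota^p$ of any order $0\leq a\leq S$ are $O(2^{aj_\iota}o_\iota)$ there.

Consider the symmetric matrix $G_{\iota\iota'}=\langle(\omega-\eta_\iota^p)e_\iota,e_{\iota'}\rangle,$ whose entries vanish unless the two supports meet. If they meet and $\Delta=j_{\iota'}-j_\iota\geq0,$ then $o_\iota\lesssim2^{p\Delta}o_{\iota'}.$ Using the vanishing moments of $e_{\iota'}$ when $\Delta>0,$ we get
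\[
|G_{\iota\iota'}|\lesssim2^{-\Delta(S+d/2)}o_\iota\lesssim2^{-\Delta(S+d/2-p/2)}\sqrt{o_\iota o_{\iota'}}.
\]
A function of the coarser level meets $O(2^{d\Delta})$ functions of the finer level, and one of the finer level meets $O(1)$ of the coarser. Also $c_{j+\Delta}/c_j\leq2^{(2s+1)\Delta}$ and $S>p/2+s+1/2.$ Schur's test for each pair of levels, followed by summation over $\Delta,$ shows that the matrix with entries $(c_{j_{\iota'}}/c_{j_\iota})^{1/2}G_{\iota\iota'}/\sqrt{o_\iota o_{\iota'}}$ has bounded operator norm. In other words,
\begin{equation}
\label{comm}
\sum_\iota(y_\iota-\eta_\iota^pz_\iota)^2/o_\iota\lesssim\sum_\iota o_\iota z_\iota^2.
\end{equation}

Put $\mathcal{E}=\sum\eta_\iota^pz_\iota^2,$ which is finite. For any $\epsilon>0,$ Young's inequality gives $o_\iota\leq\epsilon\eta_\iota^p+C_\epsilon\sigma_\iota^p.$ Since $\sigma_\iota^pc_{j_\iota}\leq c_i,$ Bessel's inequality yields $\sum o_\iota z_\iota^2\leq\epsilon\mathcal{E}+C_\epsilon'\Xi.$ For small $\epsilon,$ inequality \eqref{comm} then implies $\sum z_\iota y_\iota\geq\mathcal{E}/2-C\Xi$ and $\sum y_\iota^2\leq3\mathcal{E}+C\Xi.$ Thus
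\begin{equation}
\label{garding}
\sum_\iota z_\iota y_\iota\geq\frac16\sum_\iota y_\iota^2-C\Xi.
\end{equation}
Note also that $\|F\|_\hh^2\leq\sum y_\iota^2$ and $\ell\|F\|_{(R)}^2\lesssim\sum y_\iota^2.$

\emph{Step 4: conclusion.} We have
\[
\langle m,F\rangle_\hh=\langle P_im,F\rangle_\hh+\sum_\iota(z_\iota+b_\iota)y_\iota,
\]
where $b_\iota=-z_\iota$ for scaling functions and $b_\iota=c_{j_\iota}^{1/2}\langle m-u,e_\iota\rangle$ for wavelets. For wavelets of level at least $J$ we have $b_\iota=0.$ The other $O((R/r)^d)$ wavelets have $b_\iota^2\lesssim\ell,$ by \eqref{coef} and the decomposition $m-u=(m-w)+\lambda_0+(w-\lambda_0-u).$ Hence $\sum b_\iota^2\lesssim\Xi.$ Using \eqref{coef} once more, together with $\|F\|_1^2\lesssim R^d\int_Bu^2,$ we find
\[
|\langle P_im,F\rangle_\hh|\leq\|F\|_1\sum_{j<i}c_j\sup_B|Q_jm|\lesssim\ell\|F\|_1\left(T+R^{-s-d/2}\right)\lesssim\ell T\|F\|_1+\Xi.
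\]
With \eqref{garding} this gives $\langle m,F\rangle_\hh\geq\frac18\sum y_\iota^2-C\Xi-C\ell T\|F\|_1.$ Substitute this in \eqref{shift} with $f=\theta F.$ Since $\theta/8-\theta^2>0,$ the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
We start with three properties of the data. Each follows from a union bound over at most $n^C$ events, and holds with probability at least $1-1/n.$

(a) For every dyadic cube $K$ of side at least $n^{-2},$
\[
\frac n2\int_K\lambda_0-C\ell\leq N(K)\leq2n\int_K\lambda_0+C\ell.
\]
This is the Poisson tail bound.

(b) For every window with $\lambda_B=\min_B\lambda_0>0,$ every dyadic $r\in[h_n/2,R]$ and all $F\in H^s(\X),$
\[
\left|\int_B\frac{F}{\lambda_0}\dd N-n\int_BF\right|\lesssim r^\beta\left\{\left(\frac{n\ell R^d}{\lambda_B}\right)^{1/2}+\frac{\ell}{\lambda_B}\right\}\|F\|_{(r)}.
\]
We use the Bernstein inequality of \cite{p94}: a sum of independent centred vectors in a Hilbert space, with norms at most $b$ and total second moment at most $\sigma^2,$ has norm $O(\sigma\sqrt t+bt)$ with probability at least $1-2e^{-t}.$ It extends to Poisson sums by binomial approximation. By \eqref{sob}, point evaluations have norm $O(r^\beta)$ relative to $\|\cdot\|_{(r)}.$ So we may take $b\lesssim r^\beta/\lambda_B,$ $\sigma^2\lesssim nR^dr^{2\beta}/\lambda_B$ and $t=C\ell.$

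(c) For each dyadic cube $K$ with side in $(h_n/2,h_n],$ fix a uniform $\delta_n$-net, of size at most $n^C,$ in the polynomials of degree less than $s$ that are bounded by $n^2$ on $K.$ For every window and every $\pi$ in the net, the function $\overline w=(\lambda_0+\pi/\omega)_+$ on $K\cap\{\omega>0\}$ satisfies
\[
n\int_K\omega(\overline w-\lambda_0)-\int_K\omega\log\frac{\overline w}{\lambda_0}\dd N\geq n\int_K\omega(\sqrt{\overline w}-\sqrt{\lambda_0})^2-C\ell.
\]
This follows from Markov's inequality, because $y^\omega-1\leq\omega(y-1)$ for $y\geq0$ gives
\[
\ex_{\lambda_0}\exp\left(\frac12\int_K\omega\log\frac{\overline w}{\lambda_0}\dd N\right)\leq\exp\left(n\int_K\omega\left(\sqrt{\overline w\lambda_0}-\lambda_0\right)\right).
\]

Fix data satisfying (a)--(c). Under $\Pi_+$ the posterior of $w$ is of the form required in Lemma \ref{energy}, with $\Phi(w)=n\int w_+-\int\log w_+\dd N.$ The same is true under $\Pi_{\rm c},$ on setting $\Phi=\infty$ outside $\{w\geq0\}.$ Under $\Pi_{\rm abs}$ we first condition on the signs of $w$ at the observed points. For given signs, $n\int|w|-\int\log|w|\dd N$ is convex, and we apply Lemma \ref{energy} to the conditional laws of both $w$ and $-w.$ In all cases $e^{-\Phi(w)}\leq\|w\|_\infty^{N(\X)}$ is square integrable, and a typical $w$ has $\|w\|_\infty\leq n$ by Lemma \ref{global}.

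In part (i) the path $w$ has a constant sign on $B^*.$ Replacing it by $-w$ if necessary, we may assume in both parts that $\lambda=w\geq0$ on $B^*.$ Put $v=w-u,$ so that $0\leq v-\lambda_0\lesssim r^\beta.$ Then $w-\theta F=(1-\theta\omega)w+\theta\omega v$ is non-negative on $B^*,$ and concavity of the logarithm gives
\begin{equation}
\label{conv}
\Phi(w)-\Phi(w-\theta F)\geq\theta\left\{n\int F-\int\omega\log\frac wv\,\dd N\right\}.
\end{equation}

We prove part (i). Take $r\in(h/2,h].$ By \eqref{hid}, the quantity $n\Lambda h^d=\ell\Lambda^2/h^{2\beta}$ is at least a large multiple of $\ell$ if $A_0$ is large. On $B^*$ we have $-1<u/v\leq1/2$ and $|1/v-1/\lambda_0|\lesssim h^\beta/\Lambda^2,$ so that
\[
\log\frac wv\leq\frac uv-\frac{u^2}{4v^2}\leq\frac u{\lambda_0}-\frac{cu^2-Ch^{2\beta}}{\Lambda^2}.
\]
By (a), $h^{2\beta}N(B)/\Lambda^2\lesssim\ell(R/h)^d.$ Since $\omega u^2\geq F^2,$ we conclude from \eqref{conv}, (b) and Lemma \ref{energy} that
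\begin{equation}
\label{first}
\frac1{\ell\Lambda^2}\int F^2\dd N+\|F\|_{(R)}^2\lesssim(R/h)^d+D+T\|F\|_1+(R/h)^{d/2}\|F\|_{(h)}.
\end{equation}
Let $K\subset B$ be a dyadic cube of side $r,$ and approximate $F$ on it as in \eqref{poly}. By (a), the subcube in \eqref{sub} contains at least $cn\Lambda h^d$ observed points. Therefore
\[
\sup_KF^2\lesssim\frac1{n\Lambda h^d}\int_KF^2\dd N+h^{2\beta}|F|_{H^s(K)}^2.
\]
Multiplying by $h^{-2\beta}$ and summing over $K,$ we see that $\|F\|_{(h)}^2$ is bounded by a multiple of the left-hand side of \eqref{first}. As $\|F\|_1\lesssim R^{d/2}h^s\|F\|_{(h)},$ it follows that
\[
\|F\|_{(h)}^2\lesssim(R/h)^d+D+R^dh^{2s}T^2.
\]
On $B^\circ$ we have $\lambda-\lambda_0=F+O(h^\beta).$ Together with \eqref{sob}, this proves part (i).

We prove part (ii). Now take $r\in(h_n/2,h_n].$ We have $\omega(w-\lambda_0)=F+O(\delta_n).$ Let $K\subset B$ be a dyadic cube of side $r.$ Shifting a best polynomial approximation upwards and using \eqref{poly}, we find $\pi$ in the net from (c) with
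\[
0\leq\pi-\omega(w-\lambda_0)\lesssim\delta_n\left(1+|F|_{H^s(K)}\right)\quad\text{on }K.
\]
The corresponding $\overline w$ satisfies $\overline w\geq w.$ Since $n\delta_nh_n^d=\ell,$ the Cauchy-Schwarz inequality gives
\[
\frac n\ell\sum_K\int_K\omega(\overline w-w)\lesssim(R/h_n)^d+(R/h_n)^{d/2}\|F\|_{(R)}.
\]
In \eqref{conv} we use $\log(w/v)\leq\log(\overline w/\lambda_0),$ then (c), and then the inequality $(\sqrt{\overline w}-\sqrt{\lambda_0})^2\geq\frac12(\sqrt w-\sqrt{\lambda_0})^2-(\overline w-w).$ The result is
\[
\frac{\Phi(w)-\Phi(w-\theta F)}{\ell}\geq\frac{\theta n}{2\ell}\int\omega(\sqrt w-\sqrt{\lambda_0})^2-C(R/h_n)^d-C(R/h_n)^{d/2}\|F\|_{(R)}.
\]
Combining this with Lemma \ref{energy} and $\|F\|_1\lesssim R^{d/2+s}\|F\|_{(R)},$ we obtain
\begin{equation}
\label{second}
\frac n\ell\int_{B^\circ}(\sqrt w-\sqrt{\lambda_0})^2+\|F\|_{(R)}^2\lesssim(R/h_n)^d+D+R^{d+2s}T^2.
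\end{equation}
Put $t=|w(x_0)-\lambda_0(x_0)|,$ and let $K\subset B^\circ$ be a dyadic cube with side in $(h/2,h]$ that contains $x_0.$ On $K$ the function $w-\lambda_0$ is within $Ch^\beta(1+\|F\|_{(R)})$ of a polynomial. If this bound exceeds $t/8,$ the claim follows from \eqref{second}. Otherwise \eqref{sub} shows that $|w-\lambda_0|\geq t/4$ on a set of volume at least $ch^d.$ There $(\sqrt w-\sqrt{\lambda_0})^2\gtrsim t^2/\Lambda,$ because $t\leq\Lambda$ and $\lambda_0\lesssim\Lambda.$ So the first term in \eqref{second} is at least of order $nh^dt^2/(\ell\Lambda)=t^2/h^{2\beta}.$ This proves part (ii).
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{ex2}]
All arguments above use only that $N$ is a Poisson process with intensity $n\lambda_0,$ so $n$ may be any large real number. The links are positively homogeneous. Hence we may replace $(n,\lambda_0,V)$ by $(n\sqrt\ell,\lambda_0/\sqrt\ell,V/\sqrt\ell),$ where $\lambda_0/\sqrt\ell\in\mathcal{H}.$ It thus suffices to prove the theorems, with unchanged rates, for $W=V/\sqrt{\ell'}$ with $\ell'$ of order $\ell.$ Its squared $\hh$-norm is equivalent to $\ell\sum_j2^{2js}\|Q_jf\|_2^2.$

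By Anderson's inequality, the small ball probability of $W$ is at least that of a constant multiple of the series \eqref{W} with $c_j=\ell2^{2js}.$ So the proof of Lemma \ref{global} goes through. We show that Lemma \ref{energy} holds with $T$ replaced by zero. The proofs of Lemma \ref{local} and of both theorems then apply as they stand.

Steps 1 and 2 remain valid with $c_j=\ell2^{2js}$ and any fixed $\theta.$ The function $m-u$ has wavelet coefficients $O(2^{-js})$ for $j<J,$ and zero for $j\geq J.$ Its derivatives of order at most $s$ are therefore $O(r^{-d/2}),$ and those of order less than $\beta$ are $O(1).$ As the inner product is local,
\[
|\langle m-u,F\rangle_\hh|\lesssim\{\ell(R/r)^d\}^{1/2}\|F\|_\hh.
\]
For $0\leq a\leq s$ put $E_a=R^{2(a-s)}\int\eta^{p-2(s-a)}|\nabla^au|^2.$ Partition $\{\eta>0\}$ into dyadic cubes on which $\eta$ varies by a bounded factor and whose sides are comparable to $R\eta.$ The interpolation inequality for intermediate derivatives on each cube gives $E_a\leq\epsilon E_s+C_\epsilon E_0$ for $a<s.$

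By the Leibniz rule, $\|F\|_\hh^2\lesssim\ell\sum_{a\leq s}E_a$ and $\langle u,F\rangle_\hh\geq c\ell E_s-C\ell\sum_{a<s}E_a.$ Here the terms at the origin in the Riemann-Liouville case are non-negative, because $\omega$ is constant near the origin. Consequently $\langle m,F\rangle_\hh\geq c\|F\|_\hh^2-C\Xi.$ Moreover $\ell\|F\|_{(R)}^2\lesssim\|F\|_\hh^2+\Xi.$ Inequality \eqref{shift} with $f=\theta F$ and a small constant $\theta$ completes the proof.
\end{proof}

\end{document}
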